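\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{notn}{Notation}
\newtheorem{rem}{Remark}
\newtheorem{alg}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\clr}{\operatorname{clr}}
\newcommand{\err}{\operatorname{err}}

\title{Pursuit Of Neighbors Yields Globally $\epsilon$-Optimal Trajectories\\ In Uniform Poisson Swarms Of Any Supercritical Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The trajectories of agents that pursue their neighbors towards a locally sensed target are compared with the best trajectories available to a planner that knows the whole environment. The agents are points, scattered as a uniform Poisson process over a bounded Lipschitz domain in $\R^d$, $d\ge2$, with a vanishing margin left around obstacles. A trajectory is charged the line integral of a smooth positive hazard. The communication radius $r$ tends to zero, while the mean number of neighbors stays at any constant above the percolation threshold. In this regime every macroscopic route of the frozen network is suboptimal by a constant factor. It is shown that motion removes this loss. If each agent pursues its successor on a lightest frozen route, then with high probability every agent that is connected to the target, and starts outside a thin boundary layer, avoids the obstacles and arrives at a cost within $O(r^{1/5}\log^C(1/r))$ of the continuum optimum. Convergence to the optimum survives independent constant-factor errors in the link weights, and also repeated re-optimization of the routes after a short initial hold. It is attained by a rule in which each agent emits a single signal that carries no data.
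\end{abstract}

\section{Introduction \& Motivation}
A swarm sent to a target that only a few of its members can sense must serve as its own map. Information spreads from neighbor to neighbor, and each agent steers towards a neighbor that appears better placed than itself. Rules of this kind need no addresses, coordinates or central planner, and they have a long history in robotics~\cite{KD97,Pay01}. Chattopadhyay~\cite{Ch11} asked what global performance they can guarantee. That paper compares the routes of a \emph{frozen} swarm with other routes through the same agents. For the moving swarm, it argues that the agents converge to the target and track the frozen decisions.

Two gaps separate such statements from a guarantee on the mission. Agents do not travel along frozen routes, because the neighbors they follow are moving. Moreover, the best route through the agents need not be close in cost to the best curve in the environment. The present paper closes both gaps for uniformly scattered swarms, by comparing the trajectories actually travelled with the best curves.

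Let $V(x)$ be the least integral of a smooth positive hazard along a curve from $x$ to the target in a bounded Lipschitz domain. Scatter point agents as a Poisson process of intensity $\lambda r^{-d}$, keeping a margin $r^{1/3}$ from the boundary. Fix $\lambda$ above the critical intensity $\lambda_c$ of continuum percolation, and let $r\to0$. In the plane this requires, numerically, a mean of more than about $4.51$ neighbors (see \cite{DGM26}). With high probability the following hold for all agents $x$ that are connected to the target and start more than $2r^{1/3}$ from the boundary.
\begin{enumerate}
\item \emph{The frozen swarm is not near-optimal.} Every route from $x$ costs at least $(1+c)V(x)-o(1)$, with $c>0$ independent of $r$ (Proposition~\ref{gap}).
\item \emph{The moving swarm is.} If each agent pursues its successor on a lightest frozen route, then $x$ avoids the obstacles and pays at most $V(x)+O(r^{1/5}\log^C(1/r))$ (Theorem~\ref{main}).
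\end{enumerate}
The condition on $\lambda$ is sharp apart from the critical point, since below $\lambda_c$ only a bounded number of agents, in probability, are connected to the target. Little communication is needed: it suffices that each agent emit one flash, timed by a crude estimate of the local hazard, and that it be able to track the neighbor it follows (Corollary~\ref{flashcor}). That rule does not require communication to be much faster than motion. We also obtain asymptotic optimality for a version of the language-measure scheme of \cite{Ch11}, with a suitably small discount parameter and a short hold before the first re-optimization (Corollary~\ref{meascor}). Throughout, the hazard scores trajectories and does not remove agents, and collisions between agents are ignored.

The proof rests on a separation of scales. An isotropic random network inflates lengths by the same factor in every direction and at every place. A lightest route therefore has the right shape at large scales, and its excess cost consists of small zigzags. We show that simultaneous pursuit along a chain of $n$ links rapidly removes any excess that is invisible to inscribed polygons with somewhat more than $\sqrt n$ sides, while the cost seen by those polygons hardly grows (Proposition~\ref{straight}). This deterministic estimate is the main new tool.

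That pursuit shortens paths is an idea of Bruckstein~\cite{Br93}, who showed that the trails of successive ants converge to a straight segment. It has been extended to optimal control~\cite{SH04}, to graphs~\cite{AB17} and to cyclic pursuit on manifolds~\cite{Ge16}. These are limit theorems over many generations or long times, and in a non-convex environment they do not select a global optimum. Here each agent makes one journey, and the guarantee is global. The use of relayed waves to find shortest paths is also well known~\cite{STS95}, and geodesic trails can arise from pheromone fields as well~\cite{KM26}.

The present work is also distinct from results on static random networks. Shortest paths in such networks approach the optimal cost when the mean degree diverges sufficiently fast~\cite{KF11,DS17}. At constant supercritical degree, Solovey and Kleinbort~\cite{SK17} obtain a constant-factor approximation. In that regime graph distances are known to approach a constant multiple of the underlying distance~\cite{YCG11}, with rates for independent edge weights~\cite{dLV24}, and on compact manifolds~\cite{DGM26}. Proposition~\ref{iso} is a variant of these results, proved here because our weights depend on link lengths and on the agents. To our knowledge, asymptotic optimality of the trajectories of a neighbor-following swarm has not been proved before.

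Section~\ref{sec2} records the results that we quote, and Section~\ref{sec3} defines the model. Section~\ref{sec4} analyzes the frozen swarm. Section~\ref{sec5} analyzes the motion and proves the main theorem. Section~\ref{sec6} gives the two distributed implementations, and Section~\ref{sec7} lists open problems.

\section{Background: Continuum Percolation \& Concentration}\label{sec2}
Take a Poisson process of intensity $\lambda$ in $\R^d$, $d\ge2$, and link points at distance at most $1$. Let $p_\infty(\lambda)$ be the probability that a point added at the origin lies in an infinite component. The critical intensity $\lambda_c=\inf\{\lambda:p_\infty(\lambda)>0\}$ is positive and finite~\cite{Pe03}. Diameters below are Euclidean.

\begin{defn}[Good Cube]
An axis-parallel cube of side $h$ is \emph{good} if the graph induced on its points has a component that comes within distance $1$ of every face, and no other component of diameter at least $h/10$. The former is its \emph{main component}.
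\end{defn}

\begin{prop}[See \cite{PP96} and {\cite[Proposition 10.13]{Pe03}}]\label{PP}
If $\lambda>\lambda_c$, there is $c>0$ such that a cube of sufficiently large side $h$ is good with probability at least $1-e^{-ch}$.
\end{prop}

We use Talagrand's convex distance inequality in the following standard form.

\begin{prop}[See {\cite[Theorem 4.1.1]{Ta95}}]\label{Tal}
Let $Z$ be a random variable on a finite product of probability spaces, with median $\mathfrak m$. Suppose that for each $\omega$ there are $a_j(\omega)\ge0$ with $\sum_ja_j(\omega)^2\le\sigma^2$ and
\[
Z(\omega')\le Z(\omega)+\sum_{j:\,\omega'_j\ne\omega_j}a_j(\omega)\qquad\text{for all }\omega'.
\]
Then $\Pr(|Z-\mathfrak m|\ge t)\le4e^{-t^2/(4\sigma^2)}$ for all $t>0$.
\end{prop}

Two simpler facts are also needed. By the Mecke formula \cite[Theorem 4.4]{LP17}, the expected sum of a non-negative function over ordered $k$-tuples of distinct Poisson points is $\lambda^k$ times its integral. Also, a path with the fewest links has at most two vertices in any set of diameter at most $1$. Hence
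\begin{equation}\label{few}
\text{vertices connected within a cube of side $h\ge1$ are connected there by $O(h^d)$ links.}
\end{equation}

\section{The Swarm Model}\label{sec3}
The free space is a bounded connected open set $\Omega\subset\R^d$, $d\ge2$, with Lipschitz boundary. It contains the target $z$. Write $\clr(y)$ for the distance from $y$ to the complement of $\Omega$, and $\Omega_s=\{y:\clr(y)>s\}$. The hazard is a function $f\in C^2(\R^d)$ with bounded first and second derivatives and $0<f_-\le f\le f_+$.

\begin{defn}[Risk]
The risk of a rectifiable curve $\gamma$ is $J(\gamma)=\int_\gamma f\,ds$. The optimal risk $V(x)$ is the infimum of $J$ over curves in $\overline\Omega$ from $x$ to $z$.
\end{defn}
The function $V$ is bounded, since $\Omega$ is a bounded Lipschitz domain. One may read $J$ as an energy cost, or $e^{-J}$ as the survival probability of a lone traveller on $\gamma$.

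\begin{defn}[Frozen Swarm]
Let $r>0$ and $\delta=r^{1/3}$. The agents start at the points of a Poisson process of intensity $\lambda r^{-d}$ in $\Omega_\delta$, and one static agent sits at $z$. Agents at distance at most $r$ are \emph{neighbors}. We name an agent by its initial position. A \emph{route} from $x$ is a sequence of distinct agents $x=p_n,p_{n-1},\dots,p_0=z$ in which consecutive ones are neighbors. Its risk is that of the polygon through them.
\end{defn}

\begin{defn}[Link Weights]\label{weights}
The agents carry independent, identically distributed marks $\xi_x$, independent of the positions. The link from $x$ to a neighbor $y$ has \emph{bare weight} $r\phi(|x-y|/r,\xi_x,\xi_y)$ and \emph{weight}
\[
w(x,y)=f(x)\,r\,\phi(|x-y|/r,\xi_x,\xi_y).
\]
Here $\phi$ is any measurable function with $s\le\phi(s,\cdot,\cdot)\le b$ for $0\le s\le1$, where $b$ is a constant. The weight of a route is $\sum_kw(p_k,p_{k-1})$, and $D(x)$ is the least weight of a route from $x$.
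\end{defn}
The choice $\phi=s$ gives the risk of the link up to a factor $1+O(r)$. The choice $\phi=\xi_x\in[1,b]$ describes agents that cannot measure distances, and that misjudge the hazard by independent bounded factors.

\begin{notn}
We put $h=\log^2(1/r)$ and $K=h^{d+2}$. Positive constants $c,C$ may change from line to line. They depend only on $d,\lambda,\Omega,z,f,b$ and the constant $B$ below, and $r$ is small in terms of these data. \emph{With high probability} means with probability at least $1-e^{-ch}$.
\end{notn}

\subsection{Control Approach: Pursuit Of A Leader}
A \emph{leader tree} is a set of agents containing $z$, in which every other member has a member as its leader, such that following leaders always ends at $z$. We call this sequence the agent's route, at any time. In the initial tree each agent is a neighbor of its leader.

\begin{defn}[Pursuit]\label{pursuit}
Fix $B\ge1$ and put $\rho=Br$. An agent has \emph{arrived} when it and all agents on its route are at $z$. A \emph{pursuit} is a motion, Lipschitz in time, with the following properties.
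\begin{enumerate}
\item[\bf P1] Each agent in the tree is always within distance $\rho$ of its leader.
\item[\bf P2] Each agent $x$ of the initial tree has a start time $\tau_x$. We have $\tau_z=0$, and $\tau_y\le\tau_x\le\tau_y+\rho$ if $y$ is the leader of $x$.
\item[\bf P3] At almost every time, an agent that has started and has not arrived moves with speed in $[1/B,1]$ towards the first agent on its route whose position differs from its own. All other agents are at rest.
\end{enumerate}
\end{defn}
The basic example is \emph{unit-speed pursuit}. From its start time, each agent heads for its leader at unit speed, and after meeting the leader it stays with it. The motion is constructed outward from $z$ by solving ordinary differential equations. A link cannot lengthen once its follower has started.

\begin{defn}[Re-routing]\label{reroute}
A pursuit with \emph{hold time} $\Delta$ may replace its tree at a locally finite set of times, none earlier than $\Delta+\max_x\tau_x$, the maximum being over the initial tree. The new tree contains all members of the old one, new members start at once, and P1 and P3 remain in force. For each agent and each $t$, the upward jumps of the risk of its route up to time $t$ must total at most $rt$. The value $\Delta=\infty$ means that leaders never change.
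\end{defn}
In particular, one may switch to routes of least risk as often as desired after the hold.

\section{Route Geometry In The Frozen Swarm}\label{sec4}
We first show that no frozen route of macroscopic length is near-optimal. The same estimate bounds the number of links in a light route.

\begin{prop}[Frozen Gap]\label{gap}
Let $\lambda>0$. With high probability, every route $\gamma$ from any agent $x$, with $n$ links and weight $W$, satisfies
\[
J(\gamma)\ge(1+c)V(x)-Crh,\qquad rn\le C(W+rh).
\]
\end{prop}
\begin{proof}
Put $\zeta(v,v')=|v|+|v'|-|v+v'|$. This is positive almost everywhere, as $d\ge2$. So there is $a>0$ with
\[
\lambda^2\int_{|v|\le1}\int_{|v'|\le1}e^{-a\zeta(v,v')}\,dv'\,dv\le e^{-2}.
\]
To a route with $2k$ links and increments $p_j-p_{j-1}=rv_j$, assign the number $\exp(k-a\sum_{j\le k}\zeta_j)$, where $\zeta_j=\zeta(v_{2j-1},v_{2j})$. By the Mecke formula, the expected sum of these numbers over all such routes and all $k\ge1$ is at most $\sum_ke^{-k}<1$. Hence, with probability at least $1-e^{-h}$, all such routes have $\sum_j\zeta_j\ge(k-h)/a$.

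Given $\gamma$, let $k=\lfloor n/2\rfloor$ and delete $p_1,p_3,\dots,p_{2k-1}$. The $j$th deletion lowers the risk by at least $f_-r\zeta_j-Cr^2$. The resulting polygon lies in $\Omega$, so its risk is at least $V(x)$. Thus
\[
J(\gamma)\ge V(x)+crn-Crh.
\]
The first claim follows from $f_+rn\ge J(\gamma)\ge V(x)$. The second follows from $W\ge(f_-/f_+)J(\gamma)$.
\end{proof}

From now on $\lambda>\lambda_c$. For the analysis, extend the swarm without $z$ to a marked Poisson process on all of $\R^d$, and call its points \emph{vertices}. A vertex is \emph{large} if its component has diameter at least $rh/10$. Let $d_\phi(x,y)$ be the least bare weight of a path from $x$ to $y$ in this graph, or $\infty$ if there is none.

The next proof follows known lines. Adding expensive artificial steps is the device of \cite{GM10,dLV24}. Deriving near-additivity from rotation invariance is as in \cite{HN01,BCR22}.

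\begin{prop}[Isotropy]\label{iso}
There is a deterministic $\mu=\mu(r)\in[1,2K]$ such that the following hold with high probability, where $\err(s)=CK^2\sqrt{r(r+s)}$.
\begin{enumerate}
\item Every point of $\Omega$ is within $Crh$ of a large vertex.
\item For all vertices $x,y\in\Omega$, we have $d_\phi(x,y)\ge\mu|x-y|-\err(|x-y|)$.
\item For all large vertices $x,y\in\Omega$, we have $d_\phi(x,y)\le\mu|x-y|+\err(|x-y|)$.
\end{enumerate}
\end{prop}
\begin{proof}
Put the origin at $z$ and rescale by $R=1/r$, so that links have length at most $1$. Then $\Omega$ lies within distance $CR$ of the origin. Let $\mathcal B=[-R^2,R^2]^d$.

An \emph{itinerary} is a finite sequence of consecutive steps. A step is either a link, at cost $\phi$, or a \emph{jump} between arbitrary points $p,q$, at cost $K(1+|p-q|)$. Let $T(x,y)$ be the least cost of an itinerary from $x$ to $y$. The minimum is attained, because consecutive jumps can be merged and cost bounds length. The function $T$ satisfies the triangle inequality, $T\le d_\phi$ on vertices, and
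\[
|x-y|\le T(x,y)\le K(1+|x-y|).
\]
The law of $T(x,y)$ depends only on $s=|x-y|$. Let $g(s)$ be its smallest median. The triangle inequality gives $|g(s)-g(s')|\le K(1+|s-s'|)$.

\emph{(Concentration:)} Fix $x,y$. Then $T(x,y)$ is a function of the independent restrictions of the process to finitely many unit cubes. An optimal itinerary for a configuration $\omega$ has length at most $K(1+s)$, so it meets at most $CK(1+s)$ cubes.

We repair it for another configuration $\omega'$. As long as some link has an endpoint in a cube $Q$ on which $\omega'$ differs from $\omega$, replace everything from the start of the first link with an endpoint in $Q$ to the end of the last such link by one jump. This adds at most $K(3+\sqrt d)$ to the cost and creates no link. Each cube is therefore treated at most once, and the result is an itinerary for $\omega'$. So Proposition~\ref{Tal} applies with $\sigma^2=CK^3(1+s)$, and
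\[
\Pr\big(|T(x,y)-g(s)|\ge K^2\sqrt{1+s}\big)\le4e^{-cK}.
\]
Take a union bound over pairs of integer points of $\mathcal B$. Rounding $x,y$ to integer points changes $T$ and $g$ by at most $CK$. Thus, with high probability,
\begin{equation}\label{conc}
|T(x,y)-g(|x-y|)|\le CK^2\sqrt{1+|x-y|}\qquad\text{for all }x,y\in\mathcal B.
\end{equation}

\emph{(Linearity:)} Let $S\in[R^2/4,R^2/2]$ be a power of two. Take $s,t\ge0$ with $s+t\le S$, a point $y$ with $|y|=s+t$, and a configuration satisfying \eqref{conc}. On the polygon of an optimal itinerary from $0$ to $y$, let $p$ be the first point with $|p|=s$. Since $|p-y|\ge t$, some point $q$ at or after $p$ has $|q-y|=t$. Replacing partial steps by jumps gives
\[
T(0,p)+T(q,y)\le T(0,y)+4K.
\]
Apply \eqref{conc} to this inequality, and to the triangle inequality along the segment $[0,y]$. We obtain the deterministic bound
\begin{equation}\label{add}
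|g(s+t)-g(s)-g(t)|\le CK^2\sqrt{1+s+t}.
\end{equation}
Put $\mu=g(S)/S\in[1,2K]$ and $\bar g(s)=g(s)-\mu s$. Then $\bar g(S)=0$, and \eqref{add} gives $|\bar g(2^j)|\le\frac12|\bar g(2^{j+1})|+CK^22^{j/2}$. Downward induction yields $|\bar g(2^j)|\le CK^22^{j/2}$ for $1\le2^j\le S$. If $s\le S$ and $2^j\le s<2^{j+1}$, then \eqref{add} gives $|\bar g(s)|\le|\bar g(s-2^j)|+CK^22^{j/2}$. Iterate this, and use $|\bar g|\le2K$ on $[0,1)$. It follows that $|\bar g(s)|\le CK^2\sqrt{1+s}$ on $[0,S]$. So for $x,y\in\Omega$ we may replace $g(|x-y|)$ by $\mu|x-y|$ in \eqref{conc}. Since $T\le d_\phi$, Statement 2 follows.

\emph{(Removal of jumps:)} By Proposition~\ref{PP}, with high probability all cubes of side $h$ centered at integer points of $\mathcal B$ are good. This gives Statement 1.

A large vertex in $\frac12\mathcal B$ lies in the main component of the cube centered at a nearest integer point. Indeed, its component either stays in that cube, or leaves it along a path whose initial part already has diameter at least $h/10$. The main components of two cubes with adjacent centers intersect, because a crossing of one cube in the direction of the shift contains a path of diameter at least $h-4$ lying in both. By \eqref{few}, any large vertices $v,v'\in\frac12\mathcal B$ therefore satisfy
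\begin{equation}\label{crude}
d_\phi(v,v')\le Ch^d(1+|v-v'|).
\end{equation}
For $p\in\frac14\mathcal B$ choose a large vertex $\pi(p)$ within $Ch$ of $p$. Take $\pi(p)=p$ if $p$ is a large vertex, and make the same choice for all vertices of any one component that is not large.

An optimal itinerary between large vertices $x,y\in\Omega$ stays within $CKR$ of the origin, hence in $\frac14\mathcal B$. Apply $\pi$ to it. Links between large vertices are unchanged, and the other links collapse to points. By \eqref{crude}, a jump from $p$ to $q$ can be replaced by a path from $\pi(p)$ to $\pi(q)$ of bare weight at most $Ch^{d+1}(1+|p-q|)\le K(1+|p-q|)$. Thus $d_\phi(x,y)\le T(x,y)$, which gives Statement 3.
\end{proof}

For the rest of the paper, $\mathcal G$ is the event on which the conclusions of Propositions~\ref{gap} and~\ref{iso} hold. It depends only on the initial positions and marks.

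\begin{lem}[Lightest Routes]\label{upper}
On $\mathcal G$, every agent $x\in\Omega_{2\delta}$ that has a route satisfies
\[
D(x)\le\mu V(x)+CK^2r^{1/4}\le CK.
\]
If $z$ has a large neighbor, then every large vertex in $\Omega_{2\delta}$ has a route.
\end{lem}
\begin{proof}
We first find a curve $\gamma$ from $x$ to $z$ with $\clr\ge2\delta$ on $\gamma$ and $J(\gamma)\le V(x)+C\delta$. Since $\Omega$ is locally the region above a Lipschitz graph, there are finitely many balls $U_j$ covering $\partial\Omega$, and unit vectors $e_j$, such that
\[
\clr(y+se_j)\ge\clr(y)+cs\qquad\text{for $y\in\overline\Omega\cap2U_j$ and small $s\ge0$.}
\]
Choose smooth $\psi_j\ge0$ supported in $U_j$, with sum $1$ near $\partial\Omega$, and put $X=\sum_j\psi_je_j$. Performing the translations one at a time gives
\[
\clr(y+sX(y))\ge\clr(y)+cs\sum_j\psi_j(y)\qquad\text{for }y\in\overline\Omega.
\]
Apply the map $y\mapsto y+sX(y)$, with $s=2\delta/c$, to a curve of risk at most $V(x)+\delta$, and join the new endpoints to $x$ and $z$ by segments. The map is $(1+C\delta)$-Lipschitz and moves points by at most $C\delta$, so this produces $\gamma$.

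Suppose that $x$ is large and that $z$ has a large neighbor $y$. Divide $\gamma$ into $m=\lceil r^{-1/2}\rceil$ arcs of equal length $a\le C\sqrt r$. Choose large vertices $x=v_0,v_1,\dots,v_m=y$ within $Crh$ of the division points. By Proposition~\ref{iso}, there is a path from $v_{j-1}$ to $v_j$ of bare weight at most
\[
\mu a+CK^2r^{3/4}\le CK\sqrt r.
\]
Bare weight bounds length, so the path stays within $CK\sqrt r<\delta$ of the $j$th arc. It therefore consists of agents. On it $f\le f_j+CK\sqrt r$, where $f_j$ is the minimum of $f$ on the arc. Concatenate these paths, add the link to $z$, and erase loops. This gives a route, and
\[
D(x)\le\sum_{j=1}^m(f_j+CK\sqrt r)(\mu a+CK^2r^{3/4})+Cr\le\mu V(x)+CK^2r^{1/4}.
\]
Finally, suppose only that $x$ has a route. Then $x$ is in the same component as a neighbor of $z$. If these vertices are large, we are done. Otherwise the component lies within $rh$ of $x$, and \eqref{few} gives $D(x)\le Crh^d$.
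\end{proof}

The factor $\mu$ now cancels between the upper and the lower bound.

\begin{prop}[Coarse Optimality]\label{coarse}
On $\mathcal G$, let $x\in\Omega_{2\delta}$ have a route with $n$ links and weight $W\le D(x)+\eta$, where $0\le\eta\le1$. Then $rn\le CK$. Moreover, divide the route into $m$ stretches of at most $\lceil r^{-1/2}\rceil$ links each, and replace every stretch by its chord. The resulting polygon lies in $\Omega$ and has risk at most
\[
V(x)+\eta+CK^3\big(\sqrt{rm}+r^{1/4}\big).
\]
\end{prop}
\begin{proof}
Lemma~\ref{upper} gives $W\le CK$, and Proposition~\ref{gap} then gives $rn\le CK$. Let the $i$th stretch have weight $W_i$ and chord length $s_i$. The stretch and its chord lie within $2\sqrt r<\delta$ of one agent, so the chord is in $\Omega$, and $f$ is constant on both up to a factor $1+C\sqrt r$. The bare weight of the stretch is at least $\mu s_i-\err(s_i)$. Hence the chord has risk at most
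\[
(1+C\sqrt r)W_i/\mu+C\err(s_i).
\]
Sum over $i$. Since $\mu\ge1$, Lemma~\ref{upper} gives $W/\mu\le V(x)+\eta+CK^2r^{1/4}$. Since $\sum_i(r+s_i)\le2rn\le CK$, the Cauchy--Schwarz inequality gives $\sum_i\err(s_i)\le CK^3\sqrt{rm}$.
\end{proof}

\begin{rem}[Roadmap Planning]
Keeping the endpoints and every $\lceil r^{-1/2}\rceil$th vertex of a lightest route gives $m\le CKr^{-1/2}$, and hence a curve in $\Omega$ of risk at most $V(x)+CK^4r^{1/4}$. In our setting, this shortcutting step reduces the constant approximation factor of supercritical roadmaps~\cite{SK17} to $1$.
\end{rem}

\section{Global $\epsilon$-Optimality Of The Moving Swarm}\label{sec5}
The lemmas of this section are deterministic. We often use the fact that a maximum or minimum of finitely many Lipschitz functions has, at almost every time, the same derivative as each function attaining it.

\begin{lem}[Confinement]\label{confine}
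In a pursuit, with or without re-routing, all agents remain in the convex hull of $\Omega$. At any time $t<\delta^2/\rho$, they all have clearance at least $\sqrt{\delta^2-\rho t}$.
\end{lem}
\begin{proof}
An agent that maximizes a linear functional moves towards another agent, if at all. So the maximum does not increase, which proves the first claim.

Fix $y\notin\Omega$, and let an agent nearest to $y$ be at $p$. If it moves, it does so with speed $v\le1$ towards an agent at some $p'$, where $0<\ell=|p'-p|\le\rho$. Then
\[
\frac{d}{dt}|p-y|^2=\frac v\ell\big(|p'-y|^2-|p-y|^2-\ell^2\big)\ge-\rho.
\]
The least squared distance from an agent to $y$ is initially at least $\delta^2$, and the claim follows.
\end{proof}

Now consider one route, during a period without re-routing. Let $x_0=z,x_1(t),\dots,x_n(t)$ be the positions of its agents, and let $E(t)$ be the risk of the polygon through them.

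\begin{defn}[Coarse Risk]
Put $\beta(p,q)=f(p)|p-q|-\|\nabla f\|_\infty|p-q|^2$. For an integer $M\ge3$, let
\[
\Lambda_M(t)=\max\Big\{\sum_{i=1}^m\beta\big(x_{k_i}(t),x_{k_{i-1}}(t)\big):\ 0\le m\le M,\ \ 0\le k_0\le\dots\le k_m\le n\Big\}\ \ge\ 0.
\]
\end{defn}
On the first $|p-q|$ units of length of a curve starting at $p$, the hazard is at least $f(p)-\|\nabla f\|_\infty|p-q|$. Therefore
\begin{equation}\label{beta}
\beta(p,q)\le J(\gamma)\qquad\text{for every curve $\gamma$ from $p$ to $q$.}
\end{equation}

\begin{lem}[Persistence]\label{persist}
Before the first re-routing, $\Lambda_M(t)\le\Lambda_M(0)+CM\rho t$.
\end{lem}
\begin{proof}
Fix an open ball containing $\overline\Omega$. By Lemma~\ref{confine}, it contains all positions. We have
\[
f(p)|p-q|=\sup_{|e|\le1}f(p)\,e\cdot(p-q),
\]
and the functions under the supremum have uniformly bounded Hessians for $p,q$ in the ball. So $\beta(p,q)+C(|p|^2+|q|^2)$ is convex there. Put $\Phi(Y)=\sum_{i=1}^m\beta(y_i,y_{i-1})$ for $Y=(y_0,\dots,y_m)$. Each variable occurs in at most two terms, so $\Phi(Y)+C|Y|^2$ is convex with $C$ independent of $m$. Consequently the one-sided directional derivative $\Phi'(Y;H)$ is subadditive and positively homogeneous in $H$, and
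\begin{equation}\label{semi}
\Phi'(Y;H)\le\Phi(Y+H)-\Phi(Y)+C|H|^2
\end{equation}
whenever all entries of $Y$ and $Y+H$ lie in the ball.

At a typical time, take a maximizing index sequence with $m$ least, and let $Y=(x_{k_0},\dots,x_{k_m})$. Consecutive entries of $Y$ are distinct, since a repeated entry could be deleted. Suppose that agent $k_i$ is moving. By P3 it moves towards $x_j$, where $j<k_i$ is the largest index with $x_j\ne x_{k_i}$. If $i\ge1$, then $j\ge k_{i-1}$, because $x_{k_{i-1}}\ne x_{k_i}$. So replacing $k_i$ by $j$ gives another admissible sequence.

Let $H_i$ have the entry $x_j-x_{k_i}$ in place $i$, and zeros elsewhere. By maximality $\Phi(Y+H_i)\le\Phi(Y)$, so \eqref{semi} gives
\[
\Phi'(Y;H_i/|H_i|)\le C|H_i|\le C\rho.
\]
The velocity $\dot Y$ is a combination of at most $M+1$ of the vectors $H_i/|H_i|$, with coefficients in $[0,1]$. Hence $\dot\Lambda_M=\Phi'(Y;\dot Y)\le CM\rho$ almost everywhere.
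\end{proof}

\begin{notn}
Suppose that agent $n$ has not arrived. Merge consecutive coincident positions to obtain $y_0=z,y_1,\dots,y_{n'}=x_n$, where $1\le n'\le n$. Put
\[
\ell_k=|y_{k-1}-y_k|,\qquad u_k=\frac{y_{k-1}-y_k}{\ell_k},\qquad\Theta=\sum_{k=2}^{n'}|u_k-u_{k-1}|^2.
\]
\end{notn}

The next lemma is a weighted form of the classical formula for the shrinking of a pursuit link (see \cite{Br93,Ge16}).

\begin{lem}[Dissipation]\label{dissip}
At almost every time at which agent $n$ has started and has not arrived,
\[
\dot E\le-f(x_n)|\dot x_n|-c\,\Theta+C\rho E.
\]
The constants do not depend on $n$.
\end{lem}
\begin{proof}
All agents on the route have started. At almost every time, coincident agents have equal velocities, and links of length zero contribute nothing to $\dot E$. So the agents at $y_k$ have velocity $v_ku_k$ with $v_k\in[1/B,1]$ for $k\ge1$, and those at $y_0$ are at rest.

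Let $I_k=\ell_k\int_0^1f(y_k+s\ell_ku_k)\,ds$ be the risk of the $k$th link. Differentiating, and integrating the tangential terms in $s$, gives
\[
\dot I_k=f(y_{k-1})\,\dot y_{k-1}\cdot u_k-v_kf(y_k)+\ell_k\int_0^1s\,\nabla f(y_k+s\ell_ku_k)\cdot\dot y_{k-1}^\perp\,ds,
\]
where $\perp$ denotes the component orthogonal to $u_k$. Thus $\dot I_1=-v_1f(y_1)$. For $k\ge2$ we have $u_{k-1}\cdot u_k=1-\frac12|u_k-u_{k-1}|^2$ and $|u_{k-1}^\perp|\le|u_k-u_{k-1}|$. Hence
\begin{align*}
\dot I_k&\le v_{k-1}f(y_{k-1})-v_kf(y_k)-\frac{f_-}{2B}|u_k-u_{k-1}|^2+C\ell_k|u_k-u_{k-1}|\\
&\le v_{k-1}f(y_{k-1})-v_kf(y_k)-\frac{f_-}{4B}|u_k-u_{k-1}|^2+C\ell_k^2.
\end{align*}
Sum over $k$, and use $\sum_k\ell_k^2\le\rho E/f_-$.
\end{proof}

\begin{lem}[Excess Risk Forces Turning]\label{turn}
If $n\rho\le L$ and agent $n$ has not arrived, then
\[
E\le\Lambda_M+C\frac{nL}{M^2}\Theta+C\Big(\frac{L^2}M+\rho L\Big).
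\]
\end{lem}
\begin{proof}
Put $\kappa_k=\sum_{2\le j\le k}|u_j-u_{j-1}|$ and $L_k=\sum_{j\le k}\ell_j\le L$. The total turning $\kappa=\kappa_{n'}$ satisfies $\kappa^2\le n\Theta$. Group together the links $k$ having the same pair
\[
\big(\lfloor M\kappa_k/(3\kappa)\rfloor,\ \lfloor ML_k/(3L)\rfloor\big),
\]
where the first entry is $0$ if $\kappa=0$. Both entries are non-decreasing in $k$. So the groups are intervals, and there are at most $1+2M/3\le M$ of them.

A group has length $a\le3L/M+\rho$, and its directions differ by at most $3\kappa/M$. Projecting on one of these directions shows that its chord has length at least $a(1-\frac92\kappa^2/M^2)$. Let $p$ and $q$ be its rear and front ends. Its risk is at most
\[
f(p)a+Ca^2\le\beta(p,q)+Ca\kappa^2/M^2+Ca^2.
\]
Summing over the groups completes the proof.
\end{proof}

\begin{prop}[Straightening]\label{straight}
There is $c_0>0$ with the following property. Let an initial route have $n$ links, and suppose that $n\rho\le L$ and $\rho L\le c_0$. Let its last agent $x_n$ start at time $\tau$, and let there be no re-routing before $\tau+\Delta$. Then for every integer $M\ge3$,
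\[
E(\tau+\Delta)\le\Lambda_M(0)+C\Big(M\rho(\tau+\Delta)+\frac{L^2}M+\rho L+L\exp\Big(-\frac{cM^2\Delta}{nL}\Big)\Big).
\]
Here $E(\tau+\Delta)$ is evaluated before any re-routing at that time.
\end{prop}
\begin{proof}
If agent $n$ has arrived by time $\tau+\Delta$, then $E(\tau+\Delta)=0$. Assume otherwise, and put
\[
E_\star=\Lambda_M(0)+C\big(M\rho(\tau+\Delta)+L^2/M+\rho L\big).
\]
Lemmas~\ref{persist} and~\ref{turn} give $E-E_\star\le CnL\Theta/M^2$ on $[\tau,\tau+\Delta]$. Since $E\le f_+L$ and $\rho L\le c_0$, the term $C\rho E$ in Lemma~\ref{dissip} is at most $f_-/B$ if $c_0$ is small. Hence, almost everywhere on this interval,
\[
\dot E\le-c\,\Theta\le-\frac{cM^2}{nL}(E-E_\star).
\]
Integrate, using $E(\tau)-E_\star\le f_+L$.
\end{proof}

We can now combine the frozen and the moving estimates.

\begin{thm}[Global $\epsilon$-Optimality Of Trajectories]\label{main}
Consider the swarm of Section~\ref{sec3} with any fixed $\lambda>\lambda_c$. With high probability the following holds simultaneously for every initial leader tree, every pursuit with hold time $\Delta\in[r,\infty]$, and every agent $x\in\Omega_{2\delta}$ of the initial tree.

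If the initial route of $x$ has weight at most $D(x)+\eta$, where $0\le\eta\le1$, then $x$ arrives by time $CK$. Its trajectory $\gamma_x$ up to its first arrival lies in $\Omega$, and
\[
V(x)\le J(\gamma_x)\le V(x)+\eta+C\log^{8(d+2)}(1/r)\Big(r^{1/5}+(r/\Delta)^{1/4}\Big).
\]
\end{thm}
\begin{proof}
We work on $\mathcal G$. Replacing $\Delta$ by $\min(\Delta,r^{1/5})$, we may assume that $r\le\Delta\le r^{1/5}$. By Proposition~\ref{coarse}, the initial route has $n\le CK/r$ links. So $L=n\rho\le CK$, and P2 gives $\tau=\tau_x\le CK$. Put
\[
M=\big\lceil K^2(r\Delta)^{-1/2}\big\rceil,\qquad\text{so that}\qquad rM\le2K^2(r/\Delta)^{1/2}.
\]

\emph{(Initial coarse risk:)} Divide the initial route at the vertices that attain $\Lambda_M(0)$, and also at every $\lceil r^{-1/2}\rceil$th vertex. This gives $m\le M+CKr^{-1/2}$ stretches. By \eqref{beta}, $\Lambda_M(0)$ is at most the risk of the polygon of their chords. Proposition~\ref{coarse} yields
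\[
\Lambda_M(0)\le V(x)+\eta+CK^4(r/\Delta)^{1/4}.
\]

\emph{(The hold:)} In Proposition~\ref{straight} we have
\[
M\rho(\tau+\Delta)\le CK^3(r/\Delta)^{1/2},\qquad L^2/M+\rho L\le C\sqrt r,\qquad M^2\Delta/(nL)\ge cK^2.
\]
So $E_1=E(\tau+\Delta)$ satisfies
\begin{equation}\label{afterhold}
E_1\le V(x)+\eta+CK^4(r/\Delta)^{1/4},
\end{equation}
and also $E_1\le f_+L\le CK$. Up to time $\tau+\Delta$, agent $x$ has incurred risk at most $f_+\Delta\le Cr^{1/5}$.

\emph{(The remaining journey:)} Let $x(t)$ be the position of $x$, and $E(t)$ the risk of its current route. Consider times $t\in[\tau+\Delta,K^2]$ before its first arrival. As long as $E\le K^2$, Lemma~\ref{dissip} and the bound $f(x(t))|\dot x(t)|\ge f_-/B$ give
\[
\dot E\le-(1-CrK^2)\,f(x(t))\,|\dot x(t)|<0
\]
between re-routings. The upward jumps of $E$ total at most $rK^2$. Hence $E\le E_1+rK^2<K^2$ throughout, and
\begin{equation}\label{rest}
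(1-CrK^2)\int_{\tau+\Delta}^tf(x(s))\,|\dot x(s)|\,ds\le E_1+rK^2.
\end{equation}
The integrand is at least $f_-/B$, so $x$ arrives by time $CK<K^2$. By \eqref{rest}, the risk incurred after the hold is at most $E_1+CrK^3$. Together with \eqref{afterhold}, and $K^4=\log^{8(d+2)}(1/r)$, this proves the upper bound.

Finally, $\rho K^2<\delta^2$, so $\gamma_x\subset\Omega$ by Lemma~\ref{confine}. In particular $J(\gamma_x)\ge V(x)$.
\end{proof}

\begin{rem}[Which Agents Are Served]
The target has a neighbor in the infinite component with probability $p_\infty(\lambda)>0$, for every small $r$. When this happens and $\mathcal G$ holds, Lemma~\ref{upper} gives a route to every agent of that component in $\Omega_{2\delta}$. By the ergodic theorem, these agents form an asymptotic fraction $p_\infty(\lambda)$ of the swarm. If $\lambda<\lambda_c$, the number of agents with a route is dominated by an almost surely finite cluster size whose law does not depend on $r$. The threshold is thus sharp for rules that pass information only along the initial network.
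\end{rem}

\section{Two Distributed Implementations}\label{sec6}
\subsection{One Flash Per Agent}
Fix any $\alpha>0$, and let the marks take values in $[1,b]$. The number $\xi_xf(x)$ is the estimate that agent $x$ makes of the hazard where it stands. A flash is visible within distance $r$, and reveals only who emitted it, by its bearing.

\begin{alg}[Flash \& Follow]\label{flash}
The target flashes at time $0$. Every other agent $x$ does the following.
\begin{enumerate}
\item Stand still until a flash is seen. Take its emitter as leader, breaking ties arbitrarily.
\item Wait for time $\alpha r\xi_xf(x)$, and then flash once.
\item Pursue the leader at unit speed from then on.
\end{enumerate}
\end{alg}
An agent must be able to track its own leader up to distance $(1+\alpha bf_+)r$. It needs no range measurement, and no knowledge of $\lambda$ or $\mu$. Since $\alpha$ is arbitrary, agents near the target may arrive before distant agents have seen a flash.

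\begin{cor}\label{flashcor}
Let $\lambda>\lambda_c$. Under Algorithm~\ref{flash}, with high probability every agent $x\in\Omega_{2\delta}$ that initially has a route reaches the target without leaving $\Omega$, and
\[
J(\gamma_x)\le V(x)+Cr^{1/5}\log^{8(d+2)}(1/r).
\]
\end{cor}
\begin{proof}
Take $\phi=\xi_x$, and let $\tau_x$ be the time at which $x$ flashes. Agents receive their first flash, and emit their own, at their initial positions. So $\tau_x\le\tau_y+\alpha w(x,y)$ for each initial neighbor $y$ that flashes, with equality for the leader. Induction along a lightest route gives $\tau_x\le\alpha D(x)$. The route obtained by following leaders has weight $\tau_x/\alpha$, and is therefore a lightest route.

A leader moves by at most $\alpha bf_+r$ before its follower starts, and the link does not lengthen afterwards. So P1--P3 hold with $B=1+\alpha bf_+$. Apply Theorem~\ref{main} with $\eta=0$ and $\Delta=\infty$.
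\end{proof}

\subsection{Language-Measure Routing With Re-optimization}
Let $N$ be the number of agents, including $z$. Freeze the swarm at its current positions, and consider the component of $z$. Let agent $i$ have $m_i$ neighbors, and let $q_{ij}=e^{-J([i,j])}$ be the probability of surviving the segment to neighbor $j$. For a discount parameter $\theta\in(0,1/2]$, the optimal language measure \cite{CR07} of the automaton constructed in \cite{Ch11} is the solution of
\begin{equation}\label{measure}
\nu_i=\theta\,\mathbf 1_{\{i=z\}}+\frac{1-\theta}{m_i}\sum_{j\sim i}\max\big\{\nu_i,\ (1-\theta)q_{ij}\nu_j\big\}.
\end{equation}
The right side is a contraction in the maximum norm on vectors with entries in $[0,1]$. So the solution is unique, and local iteration converges to it. We let the leader of $i\ne z$ be a neighbor $j$ maximizing $q_{ij}\nu_j$. In the terminology of \cite{Ch11}, this ranks neighbors by their virtual states, whereas the movement rule given there ranks them by $\nu_j$.

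\begin{lem}\label{measlem}
These leaders form a tree. The risk of each of its routes exceeds the least risk of a route from the same agent by at most $2\theta N^2$.
\end{lem}
\begin{proof}
From \eqref{measure}, $\nu_z=1$. For $i\ne z$, put $a_i=\max_jq_{ij}\nu_j$ and rewrite \eqref{measure} as
\[
\theta\nu_i=\frac{1-\theta}{m_i}\sum_{j\sim i}\big((1-\theta)q_{ij}\nu_j-\nu_i\big)^+.
\]
This forces $\nu_i\le(1-\theta)a_i$. Keeping only the largest term gives $(1+2\theta m_i)\nu_i\ge(1-\theta)a_i$, and hence $\nu_i\ge e^{-2\theta N}a_i$. Iterating along a route of least risk $J_i^\star$ yields $\nu_i\ge\exp(-J_i^\star-2\theta N^2)>0$.

The bound $\nu_i\le(1-\theta)a_i$ now shows that $\nu$ increases strictly from each agent to its leader. So following leaders gives a route $\gamma$. The same bound gives $\nu_i\le e^{-J(\gamma)}$, which completes the proof.
\end{proof}

\begin{cor}\label{meascor}
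Let $\lambda>\lambda_c$, $r\le\Delta<\infty$, $0<\Delta'\le\Delta$ and $0<\theta\le r\min(r,\Delta')/(2N^2)$. Choose leaders from \eqref{measure} at the times $0,\Delta,\Delta+\Delta',\Delta+2\Delta',\dots$, freezing the swarm during each computation. In between, let all agents of the tree perform unit-speed pursuit. With high probability every agent $x\in\Omega_{2\delta}$ that initially has a route reaches the target without leaving $\Omega$, and
\[
J(\gamma_x)\le V(x)+C\log^{8(d+2)}(1/r)\Big(r^{1/5}+(r/\Delta)^{1/4}\Big).
\]
\end{cor}
\begin{proof}
Take $\phi=s$ and $B=1$. The weight and the risk of any initial route agree up to a factor $1+O(r)$. By Lemmas~\ref{measlem} and~\ref{upper}, the initial route of $x$ has weight at most $D(x)+CrK$.

Links do not lengthen, so every old route is still available at a re-optimization. By Lemma~\ref{measlem}, each re-optimization raises the risk of any agent's route by at most $r\Delta'$. There are at most $t/\Delta'$ of them up to time $t$. Definition~\ref{reroute} is therefore satisfied, and Theorem~\ref{main} applies with $\eta=CrK$.
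\end{proof}

The error tends to zero once $\Delta/r$ exceeds a sufficiently large fixed power of $\log(1/r)$. So the first leaders need be kept only while the agents travel polylogarithmically many communication radii. The choice $\Delta'=\Delta$ is the freeze, optimize and move schedule of \cite{Ch11}.

\begin{rem}[Choice Of $\theta$]
In Lemma~\ref{measlem}, some dependence on the network size is unavoidable, so the value $\theta=\epsilon/\max_im_i^2$ proposed in \cite{Ch11} cannot be used in general. Take a cycle in which one link at the target has survival probability $1/2$, and all other links are safe. The agent at the other end of that link has $\nu_i\ge e^{-6\theta}/2$. If it chose the safe route, with $k$ links, it would have $\nu_i\le(1-\theta)^k$. For fixed $\theta$ and large $k$, it therefore chooses the unsafe link.
\end{rem}

\section{Future Work}\label{sec7}
The following questions are not settled here.
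\begin{enumerate}
\item \emph{Removing the hold.} The ideal process of \cite{Ch11} re-optimizes continuously from time $0$. We allow arbitrarily frequent re-optimization only after the hold, because Lemma~\ref{persist} does not apply across changes of leader.
\item \emph{Non-uniform deployment.} The cancellation in Proposition~\ref{coarse} needs the same $\mu$ everywhere. Linking each agent to a fixed number of nearest neighbors may restore it when the density varies.
\item \emph{Sharp rates.} We do not expect the exponent $1/5$ to be optimal. The logarithmic factors also make our bounds uninformative at practical swarm sizes.
\item \emph{Loss of agents.} If agents that fail are removed during the journey, their followers must find new leaders. It is not known to us which densities then permit asymptotically optimal survival.
\end{enumerate}

\end{document}
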